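# Worst-Case Prediction Rates of Leaky Capped and Other Concave Regularizers in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The leaky capped norm regularizer (LCNR) of Wangni and Lin has slope $\alpha$ below a threshold and a smaller slope $\beta$ above it. We determine how much it can gain over $\ell_1$ in neural networks. We study global minimizers of penalized least squares with Gaussian noise, over bias-free ReLU networks of fixed depth $L\ge2$, polynomial size and unconstrained weights. Error is measured on the $n$ sample points, in the worst case over bounded inputs and over targets with $O(\log n)$ bounded nonzero weights, and up to logarithmic factors.

There are three results. First, one formula gives the best error of every concave regularizer applied to all weights. Second, LCNR with its best threshold improves the $\ell_1$ rate $n^{-1/(2L)}$ by the factor $(\alpha/\beta)^{1/L}$, until the optimal rate $1/n$ is reached. No layer-wise concave regularizers with that slope ratio do better. Third, the leak cannot be too small. For one-dimensional inputs, $L\ge3$ and a small threshold, reducing the leak changes the rate from $1/n$ to $1/\sqrt n$, and then to a constant.

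## Introduction

Non-convex regularizers are used because they penalize small weights strongly while leaving large weights nearly unbiased. In linear regression, SCAD, MCP and the capped $\ell_1$ norm attain fast rates even though they are constant beyond a threshold (Zhang and Zhang 2012). Wangni and Lin (2017) proposed to keep a positive slope there, called the leak. They applied the resulting LCNR to each layer of a ReLU network, and reported better accuracy than $\ell_1$ at similar sparsity. Their theory concerns a linear model of 3D shape. It leaves open how large the gain can be in a network, and whether the leak is needed.

Earlier results do not settle these questions. Fan and Lv (2014) analyse the sum of an $\ell_1$ and a concave penalty in linear models. Lower bounds for linear models are known for convex penalties (Bellec 2018) and for local minimizers of separable penalties (Zhang, Wainwright, and Jordan 2017). For shallow networks, concave penalties are known to produce sparse minimizers (Pieper and Petrosyan 2022; Nakhleh and Nowak 2025). For deep networks, Taheri, Xie, and Lederer (2021) obtain a rate near $n^{-1/2}$ by penalizing a single scale parameter. The closest work is Ohn and Kim (2022), who prove near-minimax population risk bounds for the capped $\ell_1$ norm when the weights are constrained to a box. The objective of Wangni and Lin has no such constraint.

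The constraint matters because one layer of a ReLU network can be shrunk, and the others enlarged, without changing the output. This invariance is well known (Neyshabur, Tomioka, and Srebro 2015). It allows a dense layer to sit far below the threshold, at the price of a few large weights elsewhere. The leak sets that price.

We show that this single mechanism determines the worst-case in-sample error of global minimizers, for every concave regularizer and up to logarithmic factors. The upper bound holds for all bounded inputs and does not involve the size of the weights. It combines layer peeling (Bartlett and Mendelson 2002; Neyshabur, Tomioka, and Srebro 2015) with the counting of sign patterns (Bartlett, Maiorov, and Meir 1998). The lower bound uses random Boolean inputs of dimension proportional to $n$ and a single target neuron. It holds for all regularization strengths at once, so data-driven tuning cannot avoid it.

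## Leaky Capped Norm and Concave Regularizers

A *regularizer* is a concave, nondecreasing function $h$ on $[0,\infty)$ with $h(0)=0$ and $h(1)>0$. Concavity gives

$$h(x+x')\le h(x)+h(x'),\qquad h(tx)\le t\,h(x)\quad(t\ge1).\tag{1}$$

Up to an additive constant, LCNR charges $\alpha h(|x|)$ for a weight $x$, where

$$h(x)=\min(x,\tau)+\varepsilon\,(x-\tau)_+,\qquad \varepsilon=\beta/\alpha\in[0,1].\tag{2}$$

The case $\varepsilon=1$ is $\ell_1$, and $\varepsilon=0$ is the capped norm.

Fix a depth $L\ge2$. The constants $c,C$, and those hidden in $\asymp$ and $O(\cdot)$, depend only on $L$ unless stated otherwise. The regularizer may depend on $n$. Define

$$m_n(h)=\inf\left\{\,n\,h(z)+h(u):\ z,u>0,\ zu^{L-1}\ge n^{-1/2}\right\},\qquad R_n(h)=\frac{h(1)}{m_n(h)}.\tag{3}$$

The quantity $m_n$ is the cost of memorizing noise with about $n$ weights of size $z$ in one layer and a few weights of size $u$ in the others. The ratio $R_n$ will turn out to be the rate.

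Taking $z=u=1$ gives $m_n\le(n+1)h(1)$. Every feasible pair has $u\ge1$ or $z\ge n^{-1/2}$, so (1) gives $m_n\ge h(1)$. Hence

$$1/(n+1)\le R_n(h)\le1.$$

**Proposition 1** *For LCNR with $0<\tau\le1$,*

$$R_n\asymp\frac{\tau+\varepsilon}{\min\left\{\tau+n^{1/(2L)}\varepsilon^{1-1/L},\ \ n\tau+n^{1/(2L)}\varepsilon\right\}}.\tag{4}$$

*In particular, along a sequence of parameters, $nR_n$ stays bounded if and only if, up to constant factors,*

$$\left(n^{1-1/(2L)}\,\tau\right)^{L/(L-1)}\lesssim\ \beta/\alpha\ \lesssim\ \tau.\tag{5}$$

**Proof.** We have $h(x)\asymp\min(x,\tau+\varepsilon x)$ and $h(1)\asymp\tau+\varepsilon$. For $a,b\ge0$, the inequality of arithmetic and geometric means gives

$$\inf\{aZ+bU:\ Z,U>0,\ ZU^{L-1}\ge T\}\asymp(ab^{L-1}T)^{1/L}.\tag{6}$$

Apply this with $Z=nz$, $U=u$ and $T=\sqrt n$ to the four choices of branch for $h(z)$ and $h(u)$. Up to constants, the four values are

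$$n^{1/(2L)},\quad \tau+n^{1/(2L)}\varepsilon^{1-1/L},\quad n\tau+n^{1/(2L)}\varepsilon^{1/L},\quad n\tau+n^{1/(2L)}\varepsilon.$$

The first is at least half the second, and the third is at least the fourth. This proves (4).

The product $nR_n$ is bounded exactly when both entries of the minimum in (4) are at least of order $n(\tau+\varepsilon)$. For the second entry this means $\varepsilon\lesssim\tau$. Given that, for the first entry it means $n^{1/(2L)}\varepsilon^{1-1/L}\gtrsim n\tau$. ∎

Table 1 lists the five regularizers compared by Wangni and Lin, together with $\ell_p$.

Table 1: The rate $R_n$, for $0<\tau\le1$ and $0<p<1$.

| Regularizer | $h(x)$ | $R_n(h)$ |
|---|---|---|
| capped $\ell_1$ | $\min(x,\tau)$ | $1$ |
| Laplace | $1-e^{-x/\tau}$ | $\asymp1$ |
| logarithm | $\ln(1+x/\tau)$ | $\ge c/\ln n$ |
| $\ell_1$ | $x$ | $\asymp n^{-1/(2L)}$ |
| $\ell_p$ | $x^p$ | $\asymp n^{-(1-p/2)/L}$ |
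| LCNR with $\tau=\varepsilon$ | Eq. (2) | $\asymp\max\{(\varepsilon/\sqrt n)^{1/L},\,1/n\}$ |

For the first two rows, letting $z\to0$ gives $m_n\le\sup h$. The same argument gives $R_n=1$ for SCAD and MCP whenever they are constant on $[1,\infty)$. For the logarithm, take $z=\tau/n$ and $u=\sqrt n/\tau$. The $\ell_1$ and $\ell_p$ rows follow from (6) with $Z=nz^p$ and $U=u^p$, where $p=1$ for $\ell_1$. The last row follows from (4).

## Sparse Neural Networks

We consider fully connected networks with scalar output,

$$f_\theta(x)=\Theta_L\big(\Theta_{L-1}\cdots(\Theta_1x)_+\cdots\big)_+ .$$

Write $\theta_e$ for the weight of edge $e$, and $w_l(\theta)$ for the sum of the absolute entries of $\Theta_l$. For $\|x\|_\infty\le1$,

$$|f_\theta(x)|\le\prod_{l=1}^L w_l(\theta).\tag{7}$$

**Assumption 1** *The inputs $x_1,\dots,x_n$ lie in $[-1,1]^d$. We observe $y=f^*+\delta\in\mathbb R^n$, where $\delta\sim\mathcal N(0,I_n)$ is independent of the inputs and of $f^*$. The numbers $n$, $d$ and all hidden widths are at most $N$, and each hidden width is at least $2$.*

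We identify a function with its vector of values at the inputs. Put $\langle a,b\rangle_n=\langle a,b\rangle/n$, let $\|\cdot\|_n$ be the corresponding norm, and let $\Delta_\theta=f_\theta-f^*$. The objective is

$$F(\theta)=\|y-f_\theta\|_n^2+H(\theta),\qquad H(\theta)=\lambda\sum_e h(|\theta_e|).\tag{8}$$

For LCNR, $\lambda=\alpha$. The infimum need not be attained, so we call $\hat\theta$ a *solution* if $F(\hat\theta)\le\inf F+1/n$. Its *error* is $\|\Delta_{\hat\theta}\|_n^2$.

A target is *$s$-sparse* if it is computed by a network of the given architecture with at most $s$ nonzero weights, all in $[-1,1]$, where $s\ge1$. "With high probability" means with probability tending to one as $n\to\infty$.

### Theoretical Analysis

We use two standard facts.

* **Sign patterns** (Goldberg and Jerrum 1995). A list of $M\ge K$ polynomials of degree at most $L$ in $K\ge1$ real variables takes at most $(8eLM/K)^K$ sign vectors in $\{-,0,+\}^M$.
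* **Gaussian suprema** (Boucheron, Lugosi, and Massart 2013). If $A\subset\mathbb R^n$ lies in the centered Euclidean ball of radius $r$, then $Z=\sup_{a\in A}\langle\delta,a\rangle$ satisfies $\mathbb Ee^{t(Z-\mathbb EZ)}\le e^{t^2r^2/2}$. Hence the expected maximum of $M$ such suprema exceeds the largest of their expectations by at most $r\sqrt{2\ln M}$. By the Sudakov–Fernique inequality, applying a 1-Lipschitz map to $A$ does not increase $\mathbb EZ$.

The *mass* of a path is the product of the absolute weights on it. For a set $E$ of edges, let $P(\theta,E)$ be the total mass of the input–output paths that are not contained in $E$. The next lemma charges the edges in $E$ by their number, however large their weights, and the rest of the network by its mass.

**Lemma 2** *Under Assumption 1, with high probability, all $\theta$ and all $E$ satisfy*

$$2|\langle\delta,\Delta_\theta\rangle_n|\le\tfrac12\|\Delta_\theta\|_n^2+\min\left\{8,\ \ C\,\frac{(|E|+1)\ln N}{n}+C\,P(\theta,E)\sqrt{\frac{\ln N}{n}}\right\}.\tag{9}$$

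**Proof.** With high probability $\|\delta\|_n\le2$. This gives (9) with the value $8$. It also gives all of (9) when $\|\Delta_\theta\|_n>8$ or $P(\theta,E)>n$. We treat the remaining case in three steps.

*Step 1: classifying the weights on $E$.* Fix $E$ with $|E|=K$. Let $\omega$ be obtained from $\theta$ by setting the weights outside $E$ to zero. For a non-input node $v$, let $b_v\in\mathbb R^n$ be its vector of pre-activations in the network $\omega$. The *type* of $\theta$ is the list of signs of

* $n\,b_v(i)-j\,b_v(i')$, for all hidden nodes $v$, samples $i,i'$ and integers $|j|\le n$;
* $n\,\Delta_\omega(i)-j$, for all samples $i$ and integers $|j|\le10n^2$.

The choice $j=0$ records which ReLUs are active. Once the signs belonging to earlier layers are fixed, the expressions belonging to the next layer are fixed polynomials of degree at most $L$ in the $K$ weights. There are at most $N^C$ of them. Applying the sign pattern bound layer by layer shows that there are at most $N^{CK}$ types.

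For each hidden node $v$, the type determines the signs of the $b_v(i)$ and the order of their absolute values. It also determines $b_v(i)/|b_v(i')|$ to within $1/n$ whenever $|b_v(i)|\le|b_v(i')|$ and $b_v(i')\neq0$. This has two consequences.

(a) The vector $(b_v)_+/\|(b_v)_+\|_\infty$ is determined to within $1/n$ in the sup norm. Here and below, $0/0=0$.

(b) Let $\operatorname{clip}$ truncate each coordinate to $[-1,1]$. There is a list of at most $n^2+1$ vectors, depending only on $v$ and the type, such that for every $t>0$ the vector $\operatorname{clip}(b_v/t)$ is within $2/n$ of a member of the list.

To see (b), choose $i'$ to maximize $|b_v(i')|$ subject to $0<|b_v(i')|\le t$. Coordinates of larger absolute value are clipped to their signs. The others equal $(|b_v(i')|/t)\cdot b_v(i)/|b_v(i')|$. So it suffices to specify $i'$ and $\lceil n|b_v(i')|/t\rceil$. If no such $i'$ exists, the vector is $\operatorname{sign}(b_v)$.

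*Step 2: the remainder, for a fixed type.* Let $u_v$ be the vector of activations of node $v$ in $\omega$, and let $u_v+\xi_v$ be the one in $\theta$. Let $Q_v$ be the total mass of the paths from the inputs to $v$ that lie in $E$, and $P_v$ the total mass of the other paths from the inputs to $v$. At an input node, $\xi_v=0$, $Q_v=1$ and $P_v=0$.

The pre-activation of a non-input node $v$ in $\theta$ is

$$b_v+\sum_{v'}\theta_{v'v}\,\xi_{v'}+\sum_{v':\,v'v\notin E}\theta_{v'v}\,u_{v'},\tag{10}$$

and

$$P_v=\sum_{v'}|\theta_{v'v}|P_{v'}+\sum_{v':\,v'v\notin E}|\theta_{v'v}|Q_{v'}.\tag{11}$$

By induction, $\|u_v\|_\infty\le Q_v$ and $\|\xi_v\|_\infty\le P_v$.

For $0\le l<L$, let $A_l\subset[-1,1]^n$ be the symmetric convex hull of all vectors $\xi_v/P_v$ and $u_v/\|u_v\|_\infty$. Here $v$ ranges over layer $l$, and $\theta$ over the fixed type. Put

$$W_l=\mathbb E\sup_{g\in A_l}\langle\delta,g\rangle.$$

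Then $W_0\le\sqrt{2n\ln(2N)}$.

For $v$ in layer $l+1$, (10) and (11) show that the pre-activation equals $b_v+P_vg$ for some $g\in A_l$. If $v$ is hidden and $P_v>0$, then, since $\|g\|_\infty\le1$,

$$\xi_v/P_v=\psi_a(g),\qquad\text{where }\ \psi_a(g)=(a+g)_+-a_+,\quad a=\operatorname{clip}(b_v/P_v).$$

Each coordinate of $\psi_a(g)$ is 1-Lipschitz in $g$ and in $a$, and $\psi_a(0)=0$.

By (a) and (b), the generators of $A_{l+1}$ and their negatives lie within sup distance $2/n$ of a union of at most $2N(n^2+2)$ sets. Each of these sets is a single point of $[-1,1]^n$, or has the form $\pm\psi_a(A_l)$ for a fixed $a$. The facts on Gaussian suprema give

$$W_{l+1}\le W_l+C\sqrt{n\ln N}.$$

At the output node we conclude that

$$f_\theta-f_\omega\in P(\theta,E)\,A_{L-1},\qquad W_{L-1}\le C\sqrt{n\ln N}.\tag{12}$$

*Step 3: a union bound.* Fix $E$, a type, an integer $1\le r\le9\sqrt n$, and $P_0\in\{1/n,2/n,\dots,n\}$. Let $Z$ be the supremum of $\langle\delta,\Delta_\theta\rangle$ over the $\theta$ of this type with $\|\Delta_\theta\|_2\le r$ and $P(\theta,E)\le P_0$. Empty classes are discarded.

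These networks satisfy $\|\Delta_\omega\|_\infty\le r+P_0\le10n$, so the type fixes $\Delta_\omega$ to within $1/n$. By (12),

$$\mathbb EZ\le1+CP_0\sqrt{n\ln N}.$$

For a given $K$ there are at most $N^{C(K+1)}$ choices of $E$, type, $r$ and $P_0$. Gaussian concentration and a union bound show that, with high probability, every choice satisfies

$$Z\le\mathbb EZ+Cr\sqrt{(K+1)\ln N}.$$

The same holds with $-\delta$ in place of $\delta$. Given $\theta$, choose $r\le\|\Delta_\theta\|_2+1$ and $P_0\le P(\theta,E)+1/n$. Multiplying by $2/n$ and using $2ab\le a^2/2+2b^2$ gives (9). ∎

**Theorem 3** *There is a constant $C_1$ such that, under Assumption 1, the following holds with high probability. For every regularizer $h$ and every $\lambda\ge C_1\ln N/m_n(h)$, every solution of (8) satisfies*

$$\|\Delta_{\hat\theta}\|_n^2+H(\hat\theta)\le3\inf_\theta\left\{\|\Delta_\theta\|_n^2+H(\theta)\right\}+\frac{C\ln N}{n}.\tag{13}$$

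*In particular, if $f^*$ is $s$-sparse and $\lambda=C_1\ln N/m_n(h)$, the error is at most $Cs\,R_n(h)\ln N$.*

**Proof.** We first show that, on the event of Lemma 2, every $\theta$ satisfies

$$2|\langle\delta,\Delta_\theta\rangle_n|\le\tfrac12\|\Delta_\theta\|_n^2+\tfrac12H(\theta)+\frac{C\ln N}{n}.\tag{14}$$

Write $m=m_n(h)$ and $r=\sum_eh(|\theta_e|)$. If $r\ge m/2$, then $H(\theta)/2\ge8$ for large $C_1$, and (14) follows.

Suppose $r<m/2$, and put $u=\max_lw_l(\theta)$. By (1), $h(u)\le r<m/2$. Let

$$E=\{e:\ n\,h(|\theta_e|)\ge m/2\},\qquad\text{so that}\quad|E|\le2nr/m.$$

For an edge $e\notin E$ with $\theta_e\ne0$, put

$$z=|\theta_e|\cdot\frac{m}{2n\,h(|\theta_e|)}\ \ge\ |\theta_e|.$$

By (1), $nh(z)\le m/2$. Thus $nh(z)+h(u)<m$, and the pair $(z,u)$ must be infeasible in (3). This means that

$$|\theta_e|\,u^{L-1}\le\frac{2\sqrt n\;h(|\theta_e|)}{m}.$$

The left side bounds the total mass of the paths through $e$. Summing over $e\notin E$ gives $P(\theta,E)\le2\sqrt n\,r/m$. The minimum in (9) is therefore at most $C(r/m+1/n)\ln N$, which proves (14) for large $C_1$.

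Now $F(\hat\theta)\le F(\theta)+1/n$ reads

$$\|\Delta_{\hat\theta}\|_n^2+H(\hat\theta)\le\|\Delta_\theta\|_n^2+H(\theta)+2\langle\delta,\Delta_{\hat\theta}\rangle_n-2\langle\delta,\Delta_\theta\rangle_n+1/n.$$

Applying (14) to both inner products gives (13). For the last claim, an $s$-sparse target has a representation with $H\le\lambda s\,h(1)$, and $R_n\ge1/(n+1)$. ∎

**Remark 1** *In the window (5), LCNR has error at most a constant times $s\ln N/n$, with no constraint on the weights. The bound on $H(\hat\theta)$ in (13) then also shows that at most a constant times $s$ weights exceed $\tau$.*

## Matching Examples

All three examples rest on one deterministic observation. It is a network analogue of the hard-thresholding property of concave penalties in linear models (Fan and Lv 2014). Here we allow a separate function in each layer,

$$H(\theta)=\sum_{l=1}^L\ \sum_{e\text{ in layer }l}h_l(|\theta_e|),\tag{15}$$

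where each $h_l$ is concave and nondecreasing with $h_l(0)=0$. Call a solution *accurate* if $\|\Delta_{\hat\theta}\|_n\le\frac12\|f^*\|_n$.

**Lemma 4** *Let $n\ge5$, $\|\delta\|_n\ge0.9$ and $q=\|f^*\|_n^2\in[1/n,1/25]$. If the objective with penalty (15) has an accurate solution $\hat\theta$, then*

$$H(\hat\theta)\le16q\qquad\text{and}\qquad\inf F>1/4.$$

**Proof.** Write $\hat f=f_{\hat\theta}$, $\hat H=H(\hat\theta)$ and $g=\langle y,\hat f\rangle_n$. Comparison with the zero network gives

$$\hat H\le2g-\|\hat f\|_n^2+1/n.$$

Multiplying all weights by $4^{1/L}\le2$ multiplies the output by $4$, and at most doubles the penalty. Comparison with this network gives

$$6g\le15\|\hat f\|_n^2+\hat H+1/n.$$

Eliminating $g$ yields $\hat H\le6\|\hat f\|_n^2+2/n$. Accuracy gives $\|\hat f\|_n^2\le9q/4$, so $\hat H\le16q$.

Finally, $\|y-\hat f\|_n\ge0.9-0.1$. Hence $\inf F\ge0.64-1/n>1/4$. ∎

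To rule out accurate solutions, it therefore suffices to show that $H(\hat\theta)\le16q$ would allow $y$ to be interpolated at cost at most $1/4$.

### Boolean Inputs

**Assumption 2** *Assumption 1 holds, the inputs are independent and uniform on $\{0,1\}^d$, and $d\ge C_0n$, where $C_0$ is a sufficiently large absolute even integer. The target is*

$$f^*(x)=\big(x^{(1)}-x^{(2)}-\dots-x^{(k)}\big)_+ .$$

This target is $(k+L-1)$-sparse. It equals $1$ with probability $2^{-k}$, and $0$ otherwise. If $n2^{-k}\to\infty$, then with high probability

$$2^{-k-1}\le q\le2^{-k+1},\qquad q\ge1/n,\qquad0.9\le\|\delta\|_n\le2.\tag{16}$$

An accurate solution takes a value of at least $1/2$ at some sample where $f^*=1$. By (7), it satisfies

$$\prod_lw_l(\hat\theta)\ge1/2.\tag{17}$$

We also need a linear interpolant. With high probability there is a vector $v$ with

$$\langle v,x_i\rangle=y_i\ \text{ for all }i,\qquad\|v\|_0\le C_0n,\qquad\|v\|_1\le C_0\sqrt n.\tag{18}$$

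To see this, take differences of $d'=C_0n/2$ disjoint pairs of input coordinates. They form a $d'\times n$ matrix with independent, centered, bounded entries of variance $1/2$. By Vershynin (2012, Theorem 5.39), its smallest singular value is at least $(\sqrt{d'}-C'\sqrt n)/\sqrt2$ with probability $1-2e^{-c'n}$, for absolute constants $c',C'$. This exceeds $\sqrt n$ for large $C_0$. Since $\|y\|_2\le3\sqrt n$, the differences interpolate $y$ with coefficients of Euclidean norm at most $3$. Hence $\|v\|_1\le6\sqrt{d'}\le C_0\sqrt n$.

For $u_2,\dots,u_L>0$, define the *two-chain network* as follows. Its first layer has two nonzero rows, $\pm v/(u_2\cdots u_L)$. Each of these two neurons is joined to the output by its own path, whose weight in layer $l$ has magnitude $u_l$. All these path weights are positive, except the last one on the second path. The output is

$$\langle v,x\rangle_+-(-\langle v,x\rangle)_+=\langle v,x\rangle,$$

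so the training loss is zero.

**Theorem 5** *Let $h$ be a regularizer with $nR_n(h)\to\infty$. There is a choice of $k=O(\log n)$ such that, under Assumption 2, the following hold with high probability.*

1. *For every $\lambda\ge0$, every solution of (8) has error at least $cR_n(h)$.*
2. *For every $\lambda\le c/m_n(h)$, every solution has error at least $1/10$ and at least $cn/\ln N$ nonzero weights.*

**Proof.** Let $(z,u)$ be feasible in (3), and take $u_2=\dots=u_L=u$. Each nonzero row of the first layer is supported on $C_0n$ entries. By (18), their average magnitude is at most $n^{-1/2}u^{-(L-1)}\le z$. By Jensen's inequality, the penalty is at most

$$2\lambda\big(C_0n\,h(z)+(L-1)h(u)\big).$$

With $B=C_0+L$, this gives

$$\inf F\le2B\lambda\,m_n.\tag{19}$$

Choose $k$ with $R_n/(1024B)<2^{-k}\le R_n/(512B)$. Then $n2^{-k}\to\infty$, and (16) gives

$$R_n/(2048B)\le q\le R_n/(256B).$$

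Suppose that some $\lambda$ has an accurate solution. By (17), one of its layers has $w_l\ge1/2$. By (1) and Lemma 4,

$$\lambda h(1)/2\le H(\hat\theta)\le16q.$$

Thus $\lambda m_n\le32q/R_n\le1/(8B)$. Now (19) gives $\inf F\le1/4$, contradicting Lemma 4. So every solution has error greater than $q/4$, which proves the first claim.

If $\lambda\le1/(8Bm_n)$, then (19) shows that every solution has training loss at most $0.3$ for large $n$. Its error is at least $(0.9-\sqrt{0.3})^2>1/10$. It is not the zero network, whose loss is at least $0.7^2$. Moreover,

$$2\langle\delta,\Delta_{\hat\theta}\rangle_n-\|\Delta_{\hat\theta}\|_n^2=\|\delta\|_n^2-\|y-f_{\hat\theta}\|_n^2\ge1/2.$$

Apply Lemma 2 with $E$ equal to the support of $\hat\theta$, so that $P(\hat\theta,E)=0$. This gives $|E|\ge cn/\ln N$. ∎

**Remark 2** *On this example, Theorems 3 and 5 place the optimally tuned error between $cR_n$ and $CR_n\ln^2N$. When $nR_n$ is bounded, the matching lower bound is the usual minimax bound of order $1/n$. It holds for every estimator, already on the one-parameter family $f^*=t\,x^{(1)}$, $t\in[0,1]$.*

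### Layer-wise Regularizers

Wangni and Lin give each layer its own threshold and coefficient. The next theorem shows that this freedom does not improve on the last row of Table 1, even with arbitrary concave shapes.

**Theorem 6** *Let $1\le\rho=o(n^{L-1/2})$. There are an absolute constant $c_0>0$ and a choice of $k=O(\log n)$ such that, under Assumption 2, the following holds with high probability. For every penalty (15) whose first layer satisfies*

$$\beta x\le h_1(x)\le\rho\beta x\qquad\text{for some }\beta>0\text{ and all }x\ge0,$$

*every solution has error at least $c_0(\rho\sqrt n)^{-1/L}$. The penalty may depend on the data.*

**Proof.** Put $t=(2C_0\rho\sqrt n)^{1/L}\ge1$, and choose $k$ with $1/(512t)<2^{-k}\le1/(256t)$. The assumption on $\rho$ gives $n2^{-k}\to\infty$. By (16),

$$1/(1024t)\le q\le1/(128t).$$

Suppose that $\hat\theta$ is an accurate solution, with layer norms $w_l$. Take the two-chain network with $u_l=tw_l$. By (1), its cost in a layer $l\ge2$ is at most $2t\,h_l(w_l)$. By (17) and (18), each nonzero row of its first layer has $\ell_1$ norm at most

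$$\frac{C_0\sqrt n}{t^{L-1}w_2\cdots w_L}\le\frac{2C_0\sqrt n\,w_1}{t^{L-1}}=\frac{tw_1}{\rho}.$$

So the first layer costs at most $2t\beta w_1\le2t\,h_1(w_1)$. Using subadditivity and Lemma 4,

$$\inf F\le2t\sum_lh_l(w_l)\le2t\,H(\hat\theta)\le32tq\le1/4.$$

This contradicts Lemma 4. Every solution therefore has error at least $q/4\ge1/(4096t)$. Finally, $t\le\sqrt{2C_0}\,(\rho\sqrt n)^{1/L}$. ∎

**Remark 3** *LCNR satisfies the hypothesis with $\rho=\alpha/\beta$. By Theorem 3, it attains the bound up to logarithmic factors with the single threshold $\tau=\beta/\alpha$. A fixed ratio, such as the value $20$ in the network experiments of Wangni and Lin, therefore leaves the worst-case exponent of $\ell_1$ unchanged.*

### One-Dimensional Inputs

The preceding examples memorize noise through many input coordinates. A leak is still needed when the input is one-dimensional, and in that case a second transition appears.

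**Theorem 7** *Let $L\ge3$, and fix $\gamma\ge1$ different from $L/(L-1)$ and $L/(L-2)$. There is $a=a(L,\gamma)\ge1$ with the following property. Suppose that Assumption 1 holds with inputs $x_i=(i/n,1)$, indexed by $0\le i<n$, and with hidden widths at least $n$. Use LCNR with*

$$0<\tau\le n^{-a},\qquad\beta/\alpha=\tau^\gamma.$$

*Then each of the following holds with high probability, for all solutions.*

1. *If $\gamma<L/(L-1)$, a suitable $\alpha$ gives error at most $Cs\ln N/n$ for any given $s$-sparse target.*
2. *If $L/(L-1)<\gamma<L/(L-2)$, a suitable $\alpha$ gives error at most $Cs\ln N/\sqrt n$ for any given $s$-sparse target. For a certain $L$-sparse target, every $\alpha$ gives error at least $c/\sqrt n$.*
3. *If $\gamma>L/(L-2)$, then for a certain $L$-sparse target, every $\alpha$ gives error at least $c$.*

*In the upper bounds, $\alpha$ does not depend on the target.*

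**Proof.** *Upper bounds.* In the first case, (5) holds for large $a$, and Theorem 3 applies.

In the second case, take $\alpha=C_2\ln N/(\tau\sqrt n)$ with $C_2$ large. Since $h(1)\le2\tau$, the proof of Theorem 3 gives the claim once (14) is verified. Write $H(\theta)=\alpha\tau K$. If $K\ge\sqrt n$, then $H(\theta)/2\ge8$ and (14) holds.

Suppose $K<\sqrt n$. Call an edge large if $|\theta_e|>\tau$, and small otherwise. There are at most $K$ large edges. The absolute weights of the small edges sum to at most $\tau K$. Every layer has $w_l\le\tau K/\varepsilon$, because $h(x)\ge\varepsilon x$.

Let $V$ consist of the two inputs, the output and the endpoints of the large edges. Let $E$ be the set of all edges with both endpoints in $V$. Then

$$|E|\le(2K+3)^2\le8K\sqrt n+18.$$

If a path has at most one small edge, each of its hidden nodes touches a large edge, so the path lies in $E$. Consequently,

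$$P(\theta,E)\le L^2(\tau K)^2(\tau K/\varepsilon)^{L-2}\le L^2n^{L/2}\,\tau^{L-\gamma(L-2)}\le L^2/\sqrt n$$

for large $a$. The minimum in (9) is thus at most $C(K/\sqrt n+1/n)\ln N$, which proves (14).

*Hiding dense layers.* Let $j\in\{1,2\}$ and $\gamma>L/(L-j)$. Suppose that a network interpolates $y$, has $w_l\le n^C$ for all $l$, and has at most $K$ nonzero weights outside $j$ designated layers. Multiply the designated layers by $\tau n^{-C}$, and the others by $(n^C/\tau)^{j/(L-j)}$. The output is unchanged.

Each designated layer now costs at most $\alpha\tau$. Each other layer costs at most $\alpha\tau$ per nonzero weight, plus

$$\alpha\varepsilon\,n^C(n^C/\tau)^{j/(L-j)}=\alpha\tau\cdot n^{CL/(L-j)}\,\tau^{\gamma-L/(L-j)}\le\alpha\tau$$

for large $a$. Therefore

$$\inf F\le(K+L)\,\alpha\tau.\tag{20}$$

*Two interpolants.* The targets below are bounded by $1$, so $\|y\|_\infty\le n$ with high probability. A first-layer neuron can compute $(i-t)_+$ from $x_i$, with weights $n$ and $-t$. Once $y$ is a linear combination of the neurons in some layer, two chains with weights of magnitude one carry its positive and negative parts to the output.

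For $j=2$, write $y_i$ as a combination of the $n$ functions $(i-t)_+$, $t=-1,\dots,n-2$. The coefficients are the second differences of $y$, extended by zero to the left. Designating the first two layers gives $K=2L$.

For $j=1$, we use two hidden layers of width $O(\sqrt n)$. That this width suffices for memorization is known (Yun, Sra, and Jadbabaie 2019). We give a construction with polynomially bounded weights.

Let $\kappa=\lceil\sqrt n\rceil$, pad $y$ with zeros, and write $i=\mu\kappa+\nu$ with $0\le\mu,\nu<\kappa$. The first layer computes $(i-t\kappa+1)_+$ and $(i-t\kappa)_+$ for $0\le t<\kappa$. Their difference is $\mathbb I(\mu\ge t)$. So linear combinations of these neurons give every function of $\mu$, and also $\nu=i-\kappa\mu$.

Put $T_0=y_{\mu\kappa}$, and $T_t=y_{\mu\kappa+t}-y_{\mu\kappa+t-1}$ for $t\ge1$. These are functions of $\mu$. Put $G_t=4n(\nu-t+\frac12)$. Since $|T_t|\le2n\le|G_t|$,

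$$\sum_{t=0}^{\kappa-1}\big[(G_t+T_t)_+-(G_t)_+\big]=\sum_{t\le\nu}T_t=y_i.$$

The second layer computes these $2\kappa$ ReLUs. Designating it gives $K=8\kappa+2L$. In both constructions, every $w_l$ is at most $n^C$.

*Lower bounds.* Use $j=1$ in the second case and $j=2$ in the third. Take the constant target

$$f^*=\sqrt q,\qquad q=\frac1{64(K+L)},$$

which is $L$-sparse. For large $n$ we have $q\ge1/n$ and $\sqrt q/2\ge\tau$.

An accurate solution takes a value of at least $\sqrt q/2$ at some sample. By (7), one of its layers has $w_l\ge\sqrt q/2\ge\tau$. Lemma 4 then gives $\alpha\tau\le H(\hat\theta)\le16q$. By (20), $\inf F\le1/4$, a contradiction. So every solution has error at least $q/4$. This is of order $n^{-1/2}$ for $j=1$, and of constant order for $j=2$. ∎

## Conclusion

For bias-free ReLU networks of fixed depth and polynomial size, the ratio $R_n(h)$ gives the worst-case in-sample error of a concave regularizer on $O(\log n)$-sparse targets, up to logarithmic factors. LCNR can reach the optimal rate $1/n$, which the other regularizers in Table 1 cannot. It does so only in the window (5), and this requires $\alpha/\beta$ of order at least $n^{L-1/2}$. For smaller slope ratios, its best gain over $\ell_1$ is the $L$-th root of the ratio.

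These results concern global and nearly global minimizers. They do not determine the out-of-sample error, or the behaviour of the local solutions found by stochastic majorization-minimization.
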